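# The Cost of Conditional Reranking in Large Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sarkar and Moore rerank the nodes of a graph by the probability that a short random walk meets a relevant node before an irrelevant one, given that it meets a labeled node at all. Because of the conditioning, a node can rank highly although its walk almost never meets a label. We ask how small this meeting probability may have to be in a good list of $k$ results, and how much of the graph must therefore be read to find such a list.

We answer both questions, up to constants in the exponent, for undirected graphs of bounded degree. Consider a constant number of labels and a small constant additive error in the scores. If the walk has fixed length $T$, finding even one top node takes $2^{\Theta(T)}$ queries in the worst case. If its length is geometric with mean $T$, then for large $k$ finding the top $k$ nodes takes
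$$\exp\big(\Theta(k^{2/3}+k/\sqrt T)\big)$$
queries, up to a factor $T^2$. The upper bounds are deterministic and independent of the size of the graph. The lower bounds hold for randomized algorithms on graphs of maximum degree 3.

**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Storage and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** relevance feedback, random walk, local search, query complexity

## 1. INTRODUCTION

A user who searches a citation network or a social network can often mark a few results as relevant and a few as irrelevant. The system should then return a better list while reading only a small part of the network.

Sarkar and Moore [11] proposed two scores for this task. The *unconditional* score of a node is the probability that a $T$-step walk from it hits a positive label before a negative one. The *conditional* score divides this by the probability of hitting any label, which we call the *reach* of the node. The conditional score did better in their experiments. However, their neighborhood expansion and their bound on the number of high-scoring nodes concern the unconditional score. They left expansion for the conditional score open, and damped nodes of small reach with a hand-tuned smoothing constant $\lambda$.

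A local algorithm readily finds all nodes whose reach exceeds a threshold. This raises the question we study: *how low must the threshold be, if the nodes above it are to include $k$ that are nearly as good as the best $k$ in the whole graph?*

For a fixed walk length we show that no expansion rule can avoid an exponential cost. Finding one nearly best node requires $2^{\Omega(T)}$ queries, with no smoothing or with exponentially small smoothing (Theorem 6.2).

Our main result concerns the same score with a geometric walk length of mean $T$. For additive error $\epsilon$, put
$$\Lambda=\min\Big\{k,\;\; k^{2/3}\ln^{1/3}(1/\epsilon)+k/\sqrt T\Big\}.\tag{1}$$
On undirected graphs of bounded degree, a threshold of $e^{-O(\Lambda)}$ always suffices (Theorem 5.1). This gives a local algorithm (Theorem 5.2) and a safe value of $\lambda$ (Corollary 5.3). For large $k$ and $\epsilon\le1/16$ the exponent is optimal in $k$, $T$ and $\epsilon$ simultaneously, and every algorithm needs $e^{\Omega(\Lambda)}$ queries (Theorem 6.1).

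Section 2 reviews earlier work, and section 3 explains informally where the exponent $2/3$ comes from. Section 4 gives the definitions. Sections 5 and 6 state the upper and lower bounds, which are proved in the appendix.

## 2. PREVIOUS WORK

Zhu, Ghahramani and Lafferty [14] introduced harmonic functions for semi-supervised learning. Joshi et al. [7] used a version with restarts, which amounts to a geometric walk length. The conditional score and its smoothing are from [11], as is the conversion of bounds on the two hitting probabilities into a bound on their ratio. Another ratio of random walk scores, the relative spam mass, appears in [6].

Local computation of a single random walk score is well studied. Our algorithm uses the backward push of Andersen et al. [1], and its new ingredient is the accuracy at which the push may stop. Top-$k$ personalized PageRank is treated in [12], and recent query bounds for PageRank estimation are in [3, 5]. These results do not settle our problem, since a ratio can be large when both of its terms are tiny.

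The closest algorithmic work is that of Wu, Jin and Zhang [13], who base top-$k$ search on the absence of local optima. The conditional score with a geometric walk length has this property. The property alone places a top-$k$ list within $k$ hops of the labels, which gives a threshold of $e^{-O(k)}$. We know of no better earlier bound for the conditional score, and of no earlier lower bound. Lower bounds for local PageRank estimation and ranking are given in [2, 4]. Our last step, hiding one edge among many candidates, is standard in that area.

Our upper bound multiplies small gains over successive layers. This pattern comes from Landis's growth lemma for narrow domains, described in [10]. Ratios of harmonic functions in Euclidean space are studied in [8]. In our argument the layers are level sets of the denominator, and nothing is assumed about the geometry beyond a degree bound.

## 3. MOTIVATION

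This section is only a guide to the proofs. Take a geometric walk length, and suppose we want to hide many good nodes at very small reach. Good nodes are connected to a positive label through other good nodes. The corridor leading to the hidden region must contain fewer than $k$ of them, or it would itself be a good answer.

Along a bare path of length $k$, the reach falls by a factor $e^{-\Theta(k/\sqrt T)}$. To lose more, the corridor must leak into large regions where the walk gets lost. These regions must have low scores, since otherwise they would supply $k$ good nodes. So they must be fed by a negative label. In an undirected graph the negative signal then flows back through each leak and lowers the scores in the corridor.

The best compromise is to place a leak every $x$ steps, and to make each leak a path of length $x$ that fans out into $x$ exits. Each leak lowers the reach by a constant factor. The reach at an exit is only about $1/x^2$ times that in the corridor, so the leak lowers the score by about $1/x^2$. We can therefore afford $x^2$ leaks, which use $x^3$ nodes. Taking $x\approx k^{1/3}$ gives reach $\exp(-\Theta(k^{2/3}))$. Theorem 5.1 shows that no undirected graph of bounded degree does better.

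## 4. CONDITIONAL SCORES ON GRAPHS

The graph is finite and undirected, with node set $V$ and no isolated nodes. Every edge has weight $w_{ij}\ge1$. Every weighted degree $d(i)=\sum_jw_{ij}$ is at most $\Delta$, where $\Delta\ge2$. The walk $X_0,X_1,\dots$ has transition probabilities $P(i,j)=w_{ij}/d(i)$.

The nonempty labeled set $L$ consists of positive nodes $L_1$ and negative nodes $L_0$, and $U=V\setminus L$. Let $\tau$ be the first time the walk is in $L$.

### 4.1 Fixed vs. Geometric Horizons

With a *fixed horizon* $T$, as in [11], set
$$f^T_y(i)=\Pr_i(\tau\le T,\ X_\tau\in L_y),\qquad y\in\{0,1\}.$$
With a *geometric horizon* of mean $T\ge1$, the walk dies before each step with probability $1-\beta$, where $\beta=T/(T+1)$. The corresponding probability is
$$f_y(i)=E_i\big[\beta^\tau;\ \tau<\infty,\ X_\tau\in L_y\big].$$
The reach, the conditional score and the smoothed score are
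$$z=f_0+f_1,\qquad g=\frac{f_1}{z},\qquad g_\lambda=\frac{f_1+\lambda}{z+2\lambda}.$$
We set $g=0$ where $z=0$, and $g_0=g$. The fixed-horizon versions $z^T,g^T,g^T_\lambda$ are defined in the same way. Symbols without the superscript always refer to the geometric horizon.

### 4.2 The Top-k Problem

Let $1\le k\le|U|$, and let $g_{(k)}$ be the $k$-th largest score of an unlabeled node. An *$\epsilon$-approximate top-$k$ list* is a set of $k$ unlabeled nodes, each with score at least $g_{(k)}-\epsilon$. We assume $0<\epsilon\le1/e$ and write $\ell=\ln(1/\epsilon)$.

An algorithm is given the node set, the labels and the parameters. A *query* names any node and returns its neighbors, with the edge weights.

## 5. ALGORITHMS

Throughout this section the horizon is geometric.

### 5.1 Number of nodes with high score and high reach

With $\Lambda$ as in (1), define
$$\zeta(\epsilon)=e^{-C_\Delta\Lambda},\qquad C_\Delta=9(2\Delta)^{3/2}\ln(2\Delta).$$

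**THEOREM 5.1.** *Let $\theta\ge0$. In any graph as in section 4, if some node has $g\ge\theta+\epsilon$ and $z<\zeta(\epsilon)$, then at least $k$ unlabeled nodes have $g>\theta$ and $z\ge\zeta(\epsilon)$.*

*Consequently, if $g_{(k)}\ge\epsilon$, there is an $\epsilon$-approximate top-$k$ list all of whose nodes have reach at least $\zeta(\epsilon)$.*

For the consequence, take an exact top-$k$ list. Either all its nodes have reach at least $\zeta(\epsilon)$, or the first part applies with $\theta=g_{(k)}-\epsilon$.

### 5.2 The Expansion Algorithm

```
1. Set δ = ε ζ(ε/2) / 4.
2. For y = 0 and y = 1:
     For unlabeled i, set F_y(i) = 0 and r(i) = β Σ_{j in L_y} P(i,j).
     While some unlabeled i has r(i) > δ/(T+1):
        Set ρ = r(i), set r(i) = 0, and add ρ to F_y(i).
        For each unlabeled neighbor j of i, add β P(j,i) ρ to r(j).
3. Return k unlabeled nodes with the largest gl = F_1/(F_1 + F_0 + δ).
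```

Only nonzero entries are stored. Step 2 is the push procedure of [1], and $gl$ is the lower bound in equation (5) of [11] with $\lambda=0$.

**THEOREM 5.2.** *In any graph as in section 4, the algorithm returns an $\epsilon$-approximate top-$k$ list for $g$. It uses $O(\Delta|L|\,T^2\epsilon^{-1}e^{2C_\Delta\Lambda})$ queries and arithmetic operations.*

### 5.3 Choosing the smoothing constant

**COROLLARY 5.3.** *Suppose $g_{(k)}>1/2+\epsilon$ and $0<\lambda\le\epsilon\,\zeta(\epsilon/2)/2$. Then the top $k$ unlabeled nodes under $g_\lambda$ all satisfy $g\ge g_\lambda\ge g_{(k)}-\epsilon$.*

Indeed, $|g_\lambda-g|\le\lambda/z$. So Theorem 5.1, applied with error $\epsilon/2$, gives $k$ unlabeled nodes with $g_\lambda\ge g_{(k)}-\epsilon>1/2$. Since $g_\lambda$ lies between $g$ and $1/2$, every node with $g_\lambda>1/2$ has $g\ge g_\lambda$.

## 6. LOWER BOUNDS

### 6.1 Effect of k

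**THEOREM 6.1.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $0<\epsilon\le1/16$, and let the horizon be geometric with any mean $T\ge1$. Consider unweighted undirected graphs of maximum degree 3 with at most five labeled nodes.*

*(a) In some such graph $g_{(k)}\ge1/2+2\epsilon$, but fewer than $k/2$ unlabeled nodes have both $g>1/2$ and $z>e^{-c\Lambda}$.*

*(b) A randomized algorithm that returns an $\epsilon$-approximate top-$k$ list with probability at least $2/3$ on every such graph makes at least $e^{c\Lambda}$ queries in the worst case.*

Part (a) matches Theorem 5.1, and part (b) matches the exponent in Theorem 5.2. For fixed $\epsilon$, part (a) also matches Corollary 5.3. We have $g_\lambda\le1/2+z/(4\lambda)$, so in that graph any $\lambda\ge e^{-c\Lambda}/\epsilon$ pushes the $k$-th largest smoothed score below $g_{(k)}-\epsilon$.

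### 6.2 Effect of a fixed horizon

With a fixed horizon, all scores can be computed by querying the $O(|L|\Delta^{T})$ nodes within distance $T$ of the labels. Exponential growth in $T$ is unavoidable.

**THEOREM 6.2.** *Let $T\ge61$ be an integer and $0\le\lambda\le3^{-T}/200$. Suppose a randomized algorithm finds a $\frac1{20}$-approximate top-1 list for $g^T_\lambda$, with probability at least $2/3$, on every unweighted undirected graph of maximum degree 3 with two labeled nodes. Then it makes $\Omega(2^{T/20})$ queries in the worst case.*

By Theorem 5.2, the same task for the geometric-horizon score $g$ takes $O(T^2)$ queries.

### 6.3 Effect of edge directions

Theorem 5.1 needs an undirected graph. Take a directed path of $k$ unlabeled nodes leading to a positive label, and give each node a second arc to its own absorbing dead end. Every path node has score 1, every dead end has score 0, and the farthest path node has reach at most $2^{-k}$ for every $T$. So the improvement from $k$ to $k^{2/3}$ fails for directed graphs.

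## 7. CONCLUSION

We have determined, up to constants in the exponent, the worst-case cost of approximate top-$k$ search under the conditional score in undirected graphs of bounded degree. At small constant error, the exponent is $T$ for a fixed horizon and $k=1$. For a geometric horizon it is $k^{2/3}+k/\sqrt T$, apart from a factor $T^2$ in the cost. These are asymptotic results, and our constant $C_\Delta$ is too large to set $\lambda$ in practice. The correct dependence on $\Delta$ remains open.

## 8. REFERENCES

[1] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, and S.-H. Teng. Local computation of PageRank contributions. In *Proc. WAW*, 2007.

[2] Z. Bar-Yossef and L.-T. Mashiach. Local approximation of PageRank and reverse PageRank. In *Proc. CIKM*, 2008.

[3] C. Bertram and M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.

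[4] M. Bressan, E. Peserico, and L. Pretto. The power of local information in PageRank. arXiv:1604.00202, 2016.

[5] G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[6] Z. Gyöngyi, P. Berkhin, H. Garcia-Molina, and J. Pedersen. Link spam detection based on mass estimation. In *Proc. VLDB*, 2006.

[7] A. Joshi, R. Kumar, B. Reed, and A. Tomkins. Anchor-based proximity measures. In *Proc. WWW*, 2007.

[8] A. Logunov and E. Malinnikova. Ratios of harmonic functions with the same zero set. arXiv:1506.08041, 2015.

[9] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[10] D. Mangoubi. The volume of a local nodal domain. arXiv:0806.3327, 2008.

[11] P. Sarkar and A. W. Moore. Fast dynamic reranking in large graphs. In *Proc. WWW*, 2009.

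[12] Z. Wei, X. He, X. Xiao, S. Wang, S. Shang, and J.-R. Wen. TopPPR: Top-k personalized PageRank queries with precision guarantees on large graphs. In *Proc. SIGMOD*, 2018.

[13] Y. Wu, R. Jin, and X. Zhang. Efficient and exact local search for random walk based top-k proximity query in large graphs. *IEEE TKDE*, 2016.

[14] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *Proc. ICML*, 2003.

## APPENDIX

The *killed walk* dies before each step with probability $1-\beta$, and all functions take the value 0 after its death. The *ordinary walk* never dies. We use three standard facts.

**(F1)** Any linear combination $F$ of $f_0$ and $f_1$ satisfies $F=\beta PF$ on $U$. Hence $F(i)=E_iF(X_\sigma)$ for the killed walk and any stopping time $\sigma\le\tau$. In particular, the killed walk from $i$ visits a set $B$ by time $\tau$ with probability at most $z(i)/\min_Bz$. Also, a function that satisfies $F=\beta PF$ on a set, and is nonpositive on its outer boundary, is nonpositive on the set (the maximum principle).

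**(F2)** Since $z\le Pz$ on $U$, the ordinary walk satisfies $z(i)\le E_iz(X_\sigma)$ for any finite stopping time $\sigma\le\tau$.

**(F3)** The ordinary walk from $v\in W$ visits $v$ an expected $d(v)R_{\rm eff}(v,V\setminus W)$ times before leaving $W$. The effective resistance is at most the resistance of any path from $v$ to $V\setminus W$. For this and the usual network reductions see [9, Chapter 2].

### A. Proof of Theorem 5.1

**Step 1: layers.** Put $a=2\Delta\ge4$ and
$$V_m=\{i:\ a^{-m-1}<z(i)\le a^{-m}\},\qquad m\ge0.$$
If $i$ is unlabeled and adjacent to $j$, then $z(i)\ge\beta P(i,j)z(j)\ge z(j)/a$. The bound $z(i)\ge z(j)/a$ also holds for labeled $i$, where $z(i)=1$. So one step changes the layer index by at most one. All labels lie in $V_0$.

Define
$$S=\{i\in U: g(i)>\theta\},\qquad n_m=|S\cap V_m|,\qquad \mu_m=\max_{i\in V_m}\,(g(i)-\theta)^+,$$
with $\mu_m=0$ if $V_m$ is empty. Let $\phi=f_1-\theta z=(g-\theta)z$.

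Start the killed walk at $v\in V_{m+1}$ and stop it on entering $V_m$. By (F1), $\phi(v)\le\mu_mE_vz(X_\sigma)=\mu_mz(v)$. Therefore
$$1\ge\mu_0\ge\mu_1\ge\cdots.\tag{2}$$

**Step 2: thin layers lower the score.** Fix an integer $s\ge1$. For $m\ge2$ put
$$r_m=n_{m-1}+n_m,\qquad t_m=\sum_{j=m-1}^{m+s-1}n_j\,a^{m-1-j}.$$
Call $m$ *thin* if
$$r_mt_m\le\frac{T}{2a^3}\qquad\text{and}\qquad r_mn_{m+s-1}\le\frac{a^s}{2a^3}.$$
We claim that every thin $m$ satisfies
$$\mu_m\le\big(1-a^{-s}/4\big)\,\mu_{m-2}.\tag{3}$$

We may assume $\mu_m>0$. Let $v\in S\cap V_m$ attain $\mu_m$, and let
$$W=S\cap(V_{m-1}\cup\dots\cup V_{m+s-1}).$$
Run the killed walk from $v$ until the first time $\sigma$ at which it dies or leaves $W$. Exactly one of four events occurs:

- *up:* $X_\sigma\in V_{m-2}$;
- *down:* $X_\sigma\in V_{m+s}$;
- *dead:* the walk has died;
- *out:* $X_\sigma\in(V_{m-1}\cup\dots\cup V_{m+s-1})\setminus S$.

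By (F1), $\Pr(\text{up})\le z(v)/a^{-m+1}\le1/a\le1/4$.

To bound the next two events, let $\Gamma(i,j)$ be the expected number of visits to $j$ by the killed walk from $i$ before it leaves $W$.

Every node of $W$ has a neighbor with strictly larger $z$, because $0<z=\beta Pz$ there and $\beta<1$. Follow such neighbors from $v$ until leaving $W$. The nodes passed inside $W$ are distinct and lie in $S\cap(V_{m-1}\cup V_m)$. So this path has at most $r_m$ edges, each of resistance at most 1. Killing only removes visits, so (F3) gives $\Gamma(v,v)\le d(v)r_m$.

By (F1), $\Gamma(i,v)\le\Gamma(v,v)\,z(i)/z(v)$. Reversibility now gives, for $i\in W\cap V_j$,
$$\Gamma(v,i)=\frac{d(i)}{d(v)}\Gamma(i,v)\le\Delta\, r_m\frac{z(i)}{z(v)}\le\frac{a^3}{2}\,r_m\,a^{m-1-j}.\tag{4}$$
Summing (4) over $W$,
$$\Pr(\text{dead})=(1-\beta)\sum_{i\in W}\Gamma(v,i)\le\frac{a^3r_mt_m}{2T}\le\frac14.$$
The event *down* requires a visit to $W\cap V_{m+s-1}$, so
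$$\Pr(\text{down})\le\frac{a^3}{2}\,r_m\,n_{m+s-1}\,a^{-s}\le\frac14.$$
Hence $\Pr(\text{out})\ge1/4$.

On *out* we have $\phi(X_\sigma)\le0$ and $z(X_\sigma)>a^{-m-s}\ge a^{-s}z(v)$. On the other three events $\phi(X_\sigma)\le\mu_{m-2}z(X_\sigma)$, by (2). Applying (F1) to $\phi$ and to $z$,
$$\mu_mz(v)=\phi(v)\le\mu_{m-2}\Big(z(v)-E_v[z(X_\sigma);\text{out}]\Big)\le\mu_{m-2}\big(1-a^{-s}/4\big)z(v).$$
This proves (3).

**Step 3: counting layers.** Let $M=\lfloor8a^{3/2}\Lambda\rfloor+1$. Since $\Lambda\ge1$, we have $\zeta(\epsilon)=a^{-9a^{3/2}\Lambda}\le a^{-M-1}$. The node in the hypothesis has positive reach below $\zeta(\epsilon)$, so it lies in a layer beyond $V_M$. By (2), $\mu_M\ge\epsilon$.

All nodes in $V_1,\dots,V_M$ have reach above $\zeta(\epsilon)$. It therefore suffices to derive a contradiction from
$$n_1+\dots+n_M<k.\tag{5}$$

By (2), each of $n_1,\dots,n_M$ is at least 1, so $M<k$. This is a contradiction if $\Lambda=k$. Otherwise $\Lambda=Y+k/\sqrt T<k$, where $Y=k^{2/3}\ell^{1/3}$, and so $1\le\ell<k$. Let $s\ge1$ be the least integer with $a^s\ge(k/\ell)^{2/3}$. Then
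$$s\le a^s\ell\le aY,\qquad ka^{-s/2}\le Y.\tag{6}$$

Consider the indices $2\le m\le M-s+1$. Their quantities $r_m$, $t_m$ and $n_{m+s-1}$ involve only layers $1,\dots,M$. By (5),
$$\sum_mr_m\le2k,\qquad\sum_mt_m\le\tfrac43k,\qquad\sum_mn_{m+s-1}\le k.$$
If $m$ is not thin, the arithmetic–geometric mean inequality gives
$$r_m+t_m>a^{-3/2}\sqrt{2T}\qquad\text{or}\qquad r_m+n_{m+s-1}>a^{-3/2}\sqrt{2a^s}.$$
So at most $3a^{3/2}k\,(T^{-1/2}+a^{-s/2})\le3a^{3/2}\Lambda$ of the indices are not thin.

Suppose $N$ of the indices are thin. At least $N/2$ of them have the same parity. Chaining (3) along these and using (2), we get
$$\epsilon\le\mu_M\le\exp(-Na^{-s}/8),$$
so $N\le8a^s\ell$. Together with (6) and $a\ge4$, this gives
$$M\le s+8a^s\ell+3a^{3/2}\Lambda\le(9a+3a^{3/2})\Lambda<8a^{3/2}\Lambda.$$
This contradicts the choice of $M$. ∎

### B. Proof of Theorem 5.2

Let $P_{UU}$ be the restriction of $P$ to $U$. The identity
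$$f_y=F_y+(I-\beta P_{UU})^{-1}r$$
holds on $U$ initially, and each push preserves it. The inverse is nonnegative with row sums at most $T+1$. So at termination $F_y\le f_y\le F_y+\delta$.

It follows that $gl\le g$ everywhere. Where $z>0$ we also have
$$gl\ge\frac{f_1-\delta}{z+\delta}\ge g-\frac{2\delta}{z}.$$
If $g_{(k)}<\epsilon$, every list is acceptable. Otherwise Theorem 5.1 gives $k$ unlabeled nodes with $g\ge g_{(k)}-\epsilon/2$ and $z\ge\zeta(\epsilon/2)$. These have $gl\ge g_{(k)}-\epsilon$. Hence every returned node has $g\ge gl\ge g_{(k)}-\epsilon$.

For the cost, consider $\sum_id(i)r(i)$, which starts at no more than $\Delta|L|$. Since $\sum_jd(j)P(j,i)=d(i)$, a push at $i$ lowers this sum by at least $(1-\beta)d(i)\rho\ge d(i)\delta/(T+1)^2$. The push costs $O(d(i))$. The total is $O(\Delta|L|T^2/\delta)$, which also covers step 3. Finally, replacing $\epsilon$ by $\epsilon/2$ at most doubles $\Lambda$. ∎

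### C. Proof of Theorem 6.1

Write $D=f_1-f_0$, so that $g>1/2$ exactly when $D>0$. We need one more fact.

**(F4)** Attaching a new subgraph with no positive label at a single unlabeled node cannot increase $f_1$ at any old node. To see this, erase the walk's excursions into the new part. What remains is a walk on the old graph. Whenever the full walk meets a positive label first, so does the erased walk, and no later.

Put $A=\Lambda/224-2$ and $h=\lfloor A/8\rfloor$. Since $\Lambda\ge k^{2/3}$, we can choose $k_0$ so that $h\ge1$ and $2^h\ge k$.

An *arm* is a graph of maximum degree 3, with at most two labels and an unlabeled node $b$. A complete binary tree of depth $h$, called the *prize*, is attached by one edge from its root to $b$. We require:

1. $g(b)\ge1/2+2\epsilon$;
2. $z(b)\le e^{-A}$;
3. fewer than $k/2$ unlabeled nodes outside the prize have $g>1/2$.

A walk from the prize must pass through $b$ to reach a label, and the horizon is memoryless. So every prize node has score $g(b)$ and reach at most $z(b)$. An arm therefore proves part (a).

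At least one of $k/\sqrt T$ and $\min\{k,k^{2/3}\ell^{1/3}\}$ is at least $\Lambda/2$. We build an arm in each case.

**Case 1: $k/\sqrt T\ge\Lambda/2$.** Join $b$ to a positive label by a path of $J=\lfloor k/3\rfloor$ edges, and use no negative label. Conditions 1 and 3 are immediate.

Define $\kappa>0$ by $\cosh\kappa=1+1/T$. Then $\kappa\ge1/\sqrt T$, since $\cosh t\le1+t^2$ on $[0,1]$. On the bare path, the reach at distance $j$ from $b$ is $\cosh(\kappa j)/\cosh(\kappa J)$. By (F4), after the prize is attached, $z(b)\le2e^{-J/\sqrt T}\le e^{-A}$.

**Case 2: $\min\{k,k^{2/3}\ell^{1/3}\}\ge\Lambda/2$.** Let $x$ be the least power of two that is at least $\max\{8,2(k/\ell)^{1/3}\}$. Put $J=\lfloor k/(7x)\rfloor$ and $\eta=8/x^2\le1/8$. From $x^3\ge8k/\ell$ and $x\le\max\{8,4(k/\ell)^{1/3}\}$ we get
$$\frac{\Lambda}{112}-1\le J\le\frac{x^2\ell}{56}.\tag{7}$$

The graph is built in three steps.

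- *The positive half.* Take nodes $b_0,\dots,b_J$ and join consecutive ones by paths of $x$ edges. Label $b_0$ positive and attach the prize at $b=b_J$. At each $b_j$ with $j\ge1$ attach a *tooth*: a path of $x$ edges ending at the root of a complete binary tree with $x$ leaves. These leaves are the *exits*.
- *The negative half.* Take a mirror copy, with nodes $b'_j$ and with $b_0'$ labeled negative. Identify each exit with its copy.
- *The sinks.* Join each exit by an edge to the root of its own complete binary tree of depth $H$, where $2^H\ge12(T+1)$.

All degrees are at most 3. Under the mirror symmetry $z$ is even and $D$ is odd. So $D=0$ on the exits and sinks, and $D\le0$ on the negative half by the maximum principle. Apart from the prize and the exits, the positive half has at most $3Jx<k/2$ unlabeled nodes. This is condition 3.

A walk from $b_{j+1}$ must pass through $b_j$ or $b_j'$ to reach a label, so
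$$z(b_{j+1})\le z(b_j).\tag{8}$$

*Reach at the exits.* Let $e$ be an exit and $o$ the root of its sink. By gambler's ruin, the ordinary walk from $o$ reaches $e$ before the leaves of the sink with probability at most $1/2$. For a leaf $i$ of the sink, reversibility and symmetry give $P^t(i,e)=3P^t(e,i)\le3\cdot2^{-H}$. So the killed walk from $i$ reaches $e$ with probability at most $3(T+1)2^{-H}\le1/4$. Thus $z(o)\le\frac34z(e)$.

The exits of tooth $j$ are equivalent under automorphisms. They have the same reach and may be shorted together. The resistance from $b_j$ to them through the tooth is
$$R=x+\tfrac12+\tfrac14+\dots+\tfrac1x\in[x,x+1].$$
Start the ordinary walk at one of these exits $e$, and stop it at $b_j$, $b_j'$ or a sink root. It stops in $\{b_j,b_j'\}$ with probability
$$\pi=\frac{2/R}{2/R+x}\le\frac2{x^2}.$$
By (F2), $z(e)\le\pi z(b_j)+\frac34z(e)$. Therefore
$$z(e)\le\eta\,z(b_j)\qquad\text{for every exit $e$ of tooth $j$}.\tag{9}$$

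*Condition 2.* Start the ordinary walk at $b_j$, where $j\ge1$. Stop it at $b_{j-1}$, at $b_{j+1}$ (if $j<J$), or at an exit of tooth $j$. These outcomes have probabilities proportional to $1/x$, $1/x$ and $1/R$. By (F2), (8) and (9),
$$z(b_{j-1})\ge\Big(1+\frac xR(1-\eta)\Big)z(b_j)\ge\frac{16}9\,z(b_j).$$
So $z(b)\le e^{-J/2}$, which is at most $e^{-A}$ by (7).

*Condition 1.* Start the killed walk at $b_j$, and stop it at $b_{j-1}$ or at any exit. Let $\rho_j$ be the probability that it stops at $b_{j-1}$. The only exits it can reach belong to teeth $j,\dots,J$. At these, $D=0$, and $z\le\eta z(b_j)$ by (8) and (9). So (F1) gives
$$D(b_j)=\rho_jD(b_{j-1}),\qquad(1-\eta)z(b_j)\le\rho_jz(b_{j-1}).$$
Since $D(b_0)=z(b_0)=1$, induction and (7) give
$$2g(b)-1=\frac{D(b_J)}{z(b_J)}\ge(1-\eta)^J\ge e^{-16J/x^2}\ge\sqrt\epsilon\ge4\epsilon.$$
This completes the construction of an arm, and proves (a).

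**The query bound.** Form a base graph from two disjoint copies of the arm and a separate complete binary tree $B$ of depth $h$, whose root is labeled negative. Choose uniformly and independently one of the arms, a leaf $i$ of its prize, and a leaf of $B$. Add one edge between the two leaves. Call the chosen arm *spoiled* and the other *clean*.

Every node of the spoiled prize is within $3h+1$ steps of the root of $B$, and each step has probability at least $\beta/3\ge1/6$. At these nodes $f_0\ge6^{-3h-1}\ge e^{-A}$. By (F4) and condition 2, they also have $f_1\le e^{-A}$. So $D\le0$ on the spoiled prize. The maximum principle then gives $D\le0$ on $B$.

Now consider the change in $D$ caused by the new edge. On the spoiled arm it satisfies $F=\beta PF$ at every unlabeled node except $i$. It vanishes at the labels and is negative at $i$. So it is nonpositive on the whole arm, and condition 3 still holds there.

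The clean prize shows that $g_{(k)}\ge1/2+2\epsilon$, so an acceptable list contains only nodes with $g>1/2$. Fewer than $k$ such unlabeled nodes lie outside the clean prize. Hence every acceptable list meets the clean prize and avoids the spoiled one.

Fix a deterministic algorithm making at most $Q$ queries, and consider its run on the base graph. Each queried node is an endpoint of the added edge with probability at most $2^{-h}$. If no endpoint is queried, the run on the actual graph is identical. The output of this run can be acceptable for at most one choice of the spoiled arm. So the algorithm succeeds with probability at most $1/2+Q2^{-h}$.

Averaging over coin tosses, the same bound holds for randomized algorithms. Success probability $2/3$ requires $Q\ge2^h/6$, which is at least $e^{c\Lambda}$ for suitable $c$ and $k_0$. ∎

### D. Proof of Theorem 6.2

Let $h=\lfloor(T-1)/20\rfloor-2\ge1$. Take a path $p,u,u',q$, with $p$ positive and $q$ negative. Join $u$ to the root of a complete binary tree of depth $h$. Call $u$, $u'$ and this tree the *core*. For each of the $2^h$ leaves, create a separate path with $T-h-2$ nodes. This is the base graph. The input is obtained by choosing one leaf uniformly and joining it to an end of its path.

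**The best node.** The far end of the attached path is at distance $T$ from $p$ and $T+1$ from $q$. There $f_0^T=0$ and $f_1^T\ge3^{-T}$. Its score is at least $1-3^T\lambda\ge0.995$, so an acceptable answer has score at least $0.945$. Nodes on unattached paths have score at most $1/2$.

**Scores in the core.** Fix a core node $v$. Let
$$\alpha_t=\Pr_v(\tau=t,\ X_\tau=p),\qquad \Sigma=\sum_{t\le T-1}\alpha_t.$$
Since $v$ is within distance $h+2$ of $p$,
$$\Sigma\ge3^{-(T-1)/20}\ge e^{-(T-1)/18}.$$
Replacing a final step $u\to p$ by $u\to u'\to q$ lengthens a trajectory by one and halves its probability. So $f_0^T(v)\ge\Sigma/2$.

It remains to bound $\alpha_T$. Call an index $t\in\{0,\dots,T-2\}$ a *backtrack* if $X_{t+2}=X_t$. For a walk run for $T$ steps regardless of labels, each index is a backtrack with conditional probability at least $1/3$ given $X_0,\dots,X_{t+1}$. By comparison with a binomial variable and Hoeffding's inequality, the probability of at most $(T-1)/6$ backtracks is at most $e^{-(T-1)/18}\le\Sigma$.

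Deleting a backtrack from a trajectory counted by $\alpha_T$ yields one counted by $\alpha_{T-2}$. Conversely, the shorter trajectory has $T-2$ positions at which a backtrack can be inserted. The insertions at a node $i$ multiply its probability by a total of at most $\sum_jP(i,j)P(j,i)\le1$. Summing over the trajectories $\gamma$ counted by $\alpha_T$,
$$\sum_\gamma\Pr(\gamma)\cdot\#\{\text{backtracks of }\gamma\}\le(T-2)\,\alpha_{T-2}.$$
So those with more than $(T-1)/6$ backtracks have total probability at most $6\alpha_{T-2}\le6\Sigma$.

Thus $\alpha_T\le7\Sigma$ and $f_1^T(v)\le8\Sigma$, which gives $g^T(v)\le16/17$. Smoothing moves a score toward $1/2$, so $g^T_\lambda(v)\le16/17<0.945$.

**The query bound.** An acceptable answer must therefore lie on the attached path. Run a deterministic algorithm with at most $Q$ queries on the base graph. Its queries and its output touch at most $Q+1$ of the $2^h$ leaf–path pairs. If the chosen pair is not among them, the run on the input is identical and the answer is wrong. Averaging over coin tosses, success probability $2/3$ requires $Q+1\ge\frac23\,2^h=\Omega(2^{T/20})$. ∎
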